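# "One of us preferred it": A short proof of the regret bound for joint human-algorithm bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Donahue, Gollapudi and Kollias (2022) study a bandit problem in which an algorithm shortlists $k$ of $N$ arms and a human pulls one of them. Each ranks the arms by an upper confidence bound, with its own exploration coefficient. Their main theorem bounds the expected regret by $(1+4\alpha^2)\sqrt{NT\ln T}+16N$, where both coefficients exceed 1 and $\alpha$ is the larger. We give a three-paragraph proof of the stronger bound $(\alpha+2)\sqrt{NT\ln T}$. Its only probabilistic step counts the pairs of sample sizes at which the data badly understate the gap between two arms. This count involves neither the human nor the algorithm. A small change to the proof gives sublinear regret for all positive coefficients.

## 1 Introduction

An example shows the idea:

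> Every day, a delivery app offers Ben three restaurants and he orders from one. Both are learning from his past meals, and both give unfamiliar places some benefit of the doubt, though not the same amount. Today he orders from a mediocre restaurant that he already knows well. If the best restaurant was on the list, Ben passed it over. If it was not, the app did. In either case, the record of past meals at these two restaurants must have been misleading. How often can that happen?

Donahue et al. (2022) model this interaction as a multi-armed bandit with $N$ arms and $T$ rounds. The algorithm and the human use upper confidence bound (UCB) rules with coefficients $\alpha_a$ and $\alpha_h$. Their main result (their Theorem 1) says that for $\alpha_a,\alpha_h>1$ and any shortlist size, the expected regret satisfies

$$R_T\le \left(1+4\max(\alpha_a^2,\alpha_h^2)\right)\sqrt{NT\ln T}+16N. \tag{1}$$

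We prove this by answering the question in the example directly. A comparison of $m$ samples of a bad arm with $s$ samples of the best arm is misleading, in a sense defined below, with probability at most $(m+s)^{-2}$. Summed over *all* pairs $(m,s)$ that could arise, this is at most $\ln T$. No pair occurs at two different pulls of the bad arm, so we never need to know which pairs the human and the algorithm reach, or when.

Section 2 compares this argument with earlier proofs and credits its ingredients. Section 3 gives the model. Section 4 proves a stronger form of (1), and then extends the argument to small coefficients. Section 5 concludes.

## 2 Related work

### Multi-armed bandits

The usual analyses of UCB for a single agent place a confidence interval around each arm's mean and control the failures of these intervals. They take two main forms.

The first works round by round (Auer et al., 2002; Bubeck & Cesa-Bianchi, 2012; Seldin, 2025). A bad arm is pulled only if it is undersampled, or it is overestimated, or the best arm is underestimated. The last two events are each handled by a union bound over sample sizes, and the results are then summed over rounds.

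The second conditions on a "clean event" on which every interval is valid (Slivkins, 2019, Chapter 1; Krishnamurthy, 2025). These short proofs are written for bonuses that depend on $\ln T$. The bonus here depends on $\ln t$, so an early interval can fail with a probability that does not vanish as $T$ grows. One must then add a burn-in period or return to a separate event for each round.

Our proof has one kind of event and one sum of probabilities. It needs no intervals for individual arms, no distinction between overestimation and underestimation, no conditioning, and no sum over rounds.

Its ingredients are classical:

- The two-sample inequality is due to Hoeffding (1963), and is standard in the analysis of explore-then-commit (Lattimore & Szepesvári, 2020, Chapter 6).
- Auer et al. (2002) sum over pairs of sample sizes, inside a further sum over rounds.
- Audibert et al. (2009) bound the time from below by the sum of two sample sizes, while keeping separate events for the two arms.
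- The final Cauchy–Schwarz step is standard (see Munos, 2014).

The simplification comes from combining the two-sample inequality with this lower bound on time, which reduces the probability argument to linearity of expectation.

For small coefficients, Salomon et al. (2011) analyze a single UCB agent by a peeling argument. Our extension instead sets aside part of the gap as a margin, a device used by Lattimore & Szepesvári (2020, Chapter 8).

### Human-algorithm collaboration

The only proof of (1) that we know is the original one. It divides the arms into two groups by gap and divides the rounds at a sample threshold. It then applies a high-probability comparison lemma to each agent and sums the failure probabilities over rounds. As written, that lemma applies a fixed-sample tail bound at random sample sizes, which requires further justification. This issue does not arise below, where the tail bound is applied only at fixed sample sizes.

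We keep one observation from Donahue et al. (2022): an arm cannot be pulled when both agents rank it strictly below the best arm. In a related model, Banihashem et al. (2023) bound the two-armed regret of a sequence of agents with differing levels of optimism. Their agents face no shortlist, and their confidence parameters stay in a fixed range as time passes.

## 3 Model and assumptions

### 3.1 Model

The arms are $0,\dots,N-1$. Arm $i$ has reward distribution $\mathcal D_i$ with mean $\mu_i$. Arm 0 has the largest mean, and $\Delta_i=\mu_0-\mu_i$.

Donahue et al. (2022) leave the scale of the rewards implicit. Their proof uses $\Delta_i\le1$ and Hoeffding's tail bound with the constant for rewards in $[0,1]$. Accordingly, we assume that for every arm $i$ and $X\sim\mathcal D_i$,

$$\Delta_i\le 1\qquad\text{and}\qquad \mathbb E\,e^{\lambda(X-\mu_i)}\le e^{\lambda^2/8}\quad\text{for all }\lambda\in\mathbb R. \tag{2}$$

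This holds for all rewards in $[0,1]$, by Hoeffding's lemma. It also holds for the Gaussian instances in their experiments.

As usual, we draw an independent i.i.d. sequence of rewards for each arm in advance, and the $m$-th pull of an arm reveals the $m$-th entry of its sequence. Let $\bar X_{i,m}$ be the average of the first $m$ entries for arm $i$. Let $n_{i,t}$ be the number of pulls of arm $i$ in the first $t$ rounds. The expected regret is

$$R_T=\sum_i\Delta_i\,\mathbb E[n_{i,T}].$$

### 3.2 Algorithm and human behavior

In round $t+1$, an agent with coefficient $\gamma$ gives arm $i$ the score

$$\bar X_{i,n_{i,t}}+\gamma\sqrt{\frac{\ln t}{n_{i,t}}}.$$

The algorithm shortlists the $k$ arms that score highest with $\gamma=\alpha_a$, where $1\le k\le N$. The human pulls the shortlisted arm that scores highest with $\gamma=\alpha_h$, and both see the reward. Ties are broken arbitrarily. An arm that has never been pulled scores $+\infty$, so every arm is pulled once before any is pulled twice.

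We write $\alpha=\max(\alpha_a,\alpha_h)$.

## 4 Theoretical analysis

We use one concentration bound, Hoeffding's inequality for a difference of two averages. Its short proof is in the Appendix.

**Lemma 1** (Hoeffding, 1963)**.** *Fix an arm $i\ne0$ and integers $m,s\ge1$, and let $\hat\Delta_{m,s}=\bar X_{0,s}-\bar X_{i,m}$. For every $x\ge0$,*

$$P\left(\hat\Delta_{m,s}<\Delta_i-x\right)\le\exp\left(-\frac{2x^2}{1/m+1/s}\right).$$

**Theorem 1.** *Suppose $\alpha_a,\alpha_h\ge1$. For every $k$ and every $T\ge2$,*

$$R_T\le(\alpha+2)\sqrt{NT\ln T}.$$

*Proof.* Fix an arm $i$ with $\Delta_i>0$. Call a pair $(m,s)$ of positive integers with $m+s\le T$ *misleading* if

$$\hat\Delta_{m,s}<\Delta_i-\sqrt{\left(\tfrac1m+\tfrac1s\right)\ln(m+s)}.$$

By Lemma 1, this has probability at most $(m+s)^{-2}$. Fewer than $u$ pairs have sum $u$, so the expected number of misleading pairs is at most $\sum_{u=2}^T1/u\le\ln T$.

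Now take any pull of arm $i$ after its first, say in round $t+1\le T$. Label it with $(m,s)=(n_{i,t},n_{0,t})$, so that $m,s\ge 1$ and $m+s\le t$. One of the agents scored arm $i$ at least as high as arm 0: the human if arm 0 was shortlisted, and the algorithm if it was not. With $\gamma\in[1,\alpha]$ that agent's coefficient,

$$\hat\Delta_{m,s}\le\gamma\sqrt{\frac{\ln t}{m}}-\gamma\sqrt{\frac{\ln t}{s}}. \tag{3}$$

If the label is not misleading, then $\sqrt{a+b}\le\sqrt a+\sqrt b$ and (3) give

$$\Delta_i\le\hat\Delta_{m,s}+\sqrt{\frac{\ln t}{m}}+\sqrt{\frac{\ln t}{s}}\le(\alpha+1)\sqrt{\frac{\ln T}{m}}.$$

No two pulls of arm $i$ have the same $m$. Hence at most $(\alpha+1)^2\ln T/\Delta_i^2$ pulls have a label that is not misleading, and each misleading pair labels at most one pull. Adding the first pull and using $\Delta_i\le1\le4\ln T$, we get

$$\Delta_i^2\,\mathbb E[n_{i,T}]\le(\alpha+1)^2\ln T+\ln T+1\le(\alpha+2)^2\ln T. \tag{4}$$

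Since $\sum_i n_{i,T}=T$, the Cauchy–Schwarz inequality gives

$$R_T\le\sqrt{T\sum_i\Delta_i^2\,\mathbb E[n_{i,T}]}\le(\alpha+2)\sqrt{NT\ln T}.\qquad\square$$

Theorem 1 implies (1), because $\alpha+2\le1+4\alpha^2$ for $\alpha\ge1$, and because $R_1\le1$ covers $T=1$. The conclusion does not depend on how rounds are indexed. The proof is unchanged if round $t+1$ uses $\ln(t+1)$ in its scores, and counting rounds from $0$ to $T$ adds at most 1 to the regret, which the term $16N$ absorbs.

Inequality (4) also gives the instance-dependent bound $R_T\le(\alpha+2)^2\sum_{i:\Delta_i>0}\ln T/\Delta_i$.

The next result is not needed for (1). Donahue et al. (2022) state informally that even a weak taste for exploration allows sublinear regret, and they observe this in simulations at $\alpha_h=0.5$. That value lies outside the range of their theorem. Changing the definition of a misleading pair covers it.

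**Theorem 2.** *Suppose $\beta=\min(\alpha_a,\alpha_h)>0$, and let $S_T=\sum_{u=1}^Tu^{-2\beta^2}$. For every $k$ and every $T\ge2$,*

$$R_T\le\sqrt{NT\left(16\alpha^2\ln T+8S_T\right)}.$$

*In particular, $R_T=o(T)$.*

*Proof.* Fix $i$ with $\Delta_i>0$ and write $v=1/m+1/s$. This time, call a pair $(m,s)$ with $m+s\le T$ misleading if

$$\hat\Delta_{m,s}<\frac{\Delta_i}{2}-\beta\sqrt{v\ln(m+s)}.$$

Apply Lemma 1 with $x=\Delta_i/2+\beta\sqrt{v\ln(m+s)}$. Since $x^2\ge\Delta_i^2/4+\beta^2v\ln(m+s)$ and $v\le2/\min(m,s)$, the pair is misleading with probability at most

$$e^{-\Delta_i^2\min(m,s)/4}\,(m+s)^{-2\beta^2}.$$

At most two pairs share a given minimum and sum, and $\sum_{j\ge1}e^{-\Delta_i^2j/4}\le4/\Delta_i^2$. The expected number of misleading pairs is therefore at most $8(S_T-1)/\Delta_i^2$.

Label the pulls as before. Inequality (3) now holds with $\gamma\in[\beta,\alpha]$, so a label that is not misleading satisfies

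$$\frac{\Delta_i}{2}\le\hat\Delta_{m,s}+\beta\sqrt{\frac{\ln t}{m}}+\beta\sqrt{\frac{\ln t}{s}}\le2\alpha\sqrt{\frac{\ln T}{m}}.$$

Counting pulls as in (4) gives

$$\Delta_i^2\,\mathbb E[n_{i,T}]\le16\alpha^2\ln T+8(S_T-1)+1\le 16\alpha^2\ln T+8S_T. \tag{5}$$

Cauchy–Schwarz yields the stated bound, which is $o(T)$ because $S_T=o(T)$. $\square$

On a fixed instance with $\beta^2<1/2$, inequality (5) gives regret $O(T^{1-2\beta^2})$. This is the exponent found by Salomon et al. (2011) for a single agent.

## 5 Conclusion and future directions

The main theorem of Donahue et al. (2022) follows from a count of misleading pairs of sample sizes. This proof also improves the dependence on $\alpha$ from quadratic to linear and removes the additive term.

The shortlist enters only through (3), so both theorems remain true when $k$ is chosen adaptively in each round. For the same reason, the argument cannot explain the dependence on $k$ seen in their simulations, and it would be interesting to find a bound that does. Their separate results on purely greedy or randomly choosing humans, where regret can be linear, are not treated here.

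## A Supplementary proofs

*Proof of Lemma 1.* Let $v=1/m+1/s$. The variable

$$\Delta_i-\hat\Delta_{m,s}=(\bar X_{i,m}-\mu_i)-(\bar X_{0,s}-\mu_0)$$

is a sum of independent centered rewards, $m$ with weight $1/m$ and $s$ with weight $-1/s$. By (2), $\mathbb E\,e^{\lambda(\Delta_i-\hat\Delta_{m,s})}\le e^{\lambda^2v/8}$. Markov's inequality with $\lambda=4x/v$ gives

$$P\left(\Delta_i-\hat\Delta_{m,s}>x\right)\le e^{-\lambda x+\lambda^2v/8}=e^{-2x^2/v}.\qquad\square$$
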